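# Sharp Limits on Design-based Variance Estimation for Equireplicate Incomplete Block Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments with many treatments often give each block only $t$ of the $T$ treatments. For such experiments, Koo and Pashley (2024) proposed a variance estimator whose bias does not involve effect heterogeneity between blocks. It needs two units per treatment in each block, and every pair of treatments in the contrast must share two blocks. We study the cost of dropping these requirements in equireplicate designs, for contrasts with no zero coefficient, such as two-level factorial effects. The cost is the least worst-case ratio of the mean of a conservative variance estimator to the mean of theirs under a balanced design, with any point estimator allowed. In every balanced design with one unit per treatment in each block, the cost is exactly $T^2(t-1)/\{(T-t)(Tt-T-t)\}$. If treatment labels are fixed and each treatment lies in only $d\ge\max(3,t)$ treatment subsets, the cost for the best design tends to an explicit constant of Alon–Boppana type as $T\to\infty$. One rescaled intra-block sum of squares attains both values. With fixed labels, both values also limit the asymptotic length of confidence intervals. Averaging over a random labelling of the treatments removes the second cost.

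## 1 Introduction

Multisite trials and conjoint studies often compare more treatments than one site or respondent can receive. An incomplete block design (IBD) then gives each block a subset of $t$ of the $T$ treatments. In a balanced incomplete block design (BIBD), all pairs of treatments share a block equally often. Balance takes at least $T(T-1)/\{t(t-1)\}$ different subsets, so a large factorial experiment may have to leave most pairs uncovered. Small sites may also have only one unit for each treatment they receive.

Koo and Pashley (2024) developed finite-population inference for IBDs and gave two conservative variance estimators. The bias of one reflects effect heterogeneity between blocks, and the bias of the other reflects heterogeneity within blocks. They expect the second to be preferable when blocks are internally similar. However, it requires two units per treatment in each block and two common blocks for each pair of treatments in the contrast. Each requirement rules it out for part of their data illustration.

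This paper determines how closely that estimator can be matched without these requirements, when all treatments are equally replicated. We give an estimator that needs neither requirement. For contrasts with no zero coefficient, we prove lower bounds that hold for arbitrary point and variance estimators. The bounds match exactly for every BIBD with one unit per treatment in each block, and for square lattices with fewer than $t$ parallel classes. They match in the limit $T\to\infty$ when each treatment lies in a fixed number $d\ge\max(3,t)$ of subsets. The results also measure the value of randomizing the treatment labels, a step on which Koo and Pashley condition. If inference averages over this step, uncovered pairs cost nothing.

Conservative variance estimation goes back to Neyman (1923). Aronow and Samii (2013), Mukerjee et al. (2018) and Middleton (2021) give bounds for general designs, and Pashley and Miratrix (2021) treat small blocks with two treatments. The closest general work is Harshaw et al. (2026), who characterize admissible quadratic variance bounds and select one by convex programming. They take the design and a linear point estimator as given. We obtain optimal values in closed form, allow nonlinear estimators, and optimize over the design. Our estimator is built from squared differences, like that of Yates and Grundy (1953). Bai et al. (2026) use a graph Laplacian on strata, whereas ours is a Laplacian on treatments.

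Several tools in the proofs are borrowed. The radial test vector is from Nilli's (1991) proof of the Alon–Boppana bound, which Feng and Li (1996) extended to hypergraphs. Srivastava and Trevisan (2018) pair such a vector with its sign-alternating version, to study the sparsification problem of Batson et al. (2012). Sun et al. (2006) connect Laplacian eigenvalues with the unfolding of point configurations. Gaussian priors were used for finite-population minimax bounds by Aggarwal (1959). The designs attaining our limit come from Friedman (2008) and Brito et al. (2022).

## 2 Setup and design

### 2.1 Potential outcomes and estimands

There are $K$ blocks, and block $k$ has $n_k$ units. Unit $i$ has a fixed vector of potential outcomes $Y_i=(Y_i(1),\dots,Y_i(T))^\top$. We call the array of all these vectors a *population*. Let $\bar Y_k$ and $S_k$ be the mean vector and covariance matrix in block $k$, with divisor $n_k-1$. Put
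$$
\bar Y=\frac1K\sum_k\bar Y_k,\qquad B=\frac1{K-1}\sum_k(\bar Y_k-\bar Y)(\bar Y_k-\bar Y)^\top,\qquad U=\frac1K\sum_k\frac{S_k}{n_k}.
$$
The estimand is $\tau=g^\top\bar Y$ for a nonzero contrast $g$. Unequal positive block weights $w_k$ are covered by replacing $Y_i$ with $Kw_kY_i$.

We say that $g$ has *full support* if every $g_z\ne0$. All main effects and interactions of a two-level factorial have full support. For symmetric matrices, write $\langle A,A'\rangle=\operatorname{tr}(AA')$ and $A^g=(g_zg_{z'}A(z,z'))$. Let $J=\mathbf 1\mathbf 1^\top/T$ and $P=I-J$.

### 2.2 Equireplicate designs

Let $T>t\ge2$, with $t$ dividing every $n_k$. A design is a list $\mathcal W$ of $t$-element treatment subsets, with repeats allowed, such that each treatment lies in exactly $d\ge2$ members. Complete randomization gives each member to $r\ge1$ blocks. Thus each treatment occurs in $L=rd$ blocks, and $TL=tK$. Block $k$ receives a subset $R_k$. Independently across blocks, its units are then split at random into equal groups for the treatments in $R_k$.

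Let $\hat Y_k(z)$ be the observed mean for treatment $z$ in block $k$, and let $\hat Y(z)$ be its average over the $L$ blocks containing $z$. The Horvitz–Thompson (HT) estimator $\hat\tau_{\rm HT}=\sum_zg_z\hat Y(z)$ is unbiased.

Let $l_{z,z'}$ count the blocks containing both $z$ and $z'$, with $l_{z,z}=L$. The matrix $\Lambda=(l_{z,z'})/(Lt)$ is positive semidefinite and doubly stochastic, with diagonal entries $1/t$. Its eigenvalues on the space of contrasts are $\lambda_2\ge\dots\ge\lambda_T\ge0$, and their mean is
$$
\bar\lambda=\frac{T-t}{t(T-1)}<\frac1t .
$$

Treatment labels are fixed unless stated otherwise. With *randomized labels*, a uniform permutation of the treatments is first applied to $\mathcal W$, and all expectations include this step. We call the experiment *balanced on average* if $\mathcal W$ is a BIBD or the labels are randomized. In both cases $E\Lambda=J+\bar\lambda P$.

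### 2.3 The benchmark

In this notation, Theorem 3.1 of Koo and Pashley (2024) reads
$$
\operatorname{var}(\hat\tau_{\rm HT})=\frac TK\left\{\langle\Lambda-J,B^g\rangle+\langle I-\Lambda,U^g\rangle\right\}.\tag{1}
$$
Their within-block variance estimator has bias $g^\top Ug/K$. Under a BIBD meeting their two requirements, its mean is therefore
$$
V^{wb}=\frac TK\left\{\bar\lambda\langle P,B^g\rangle+\langle I-\bar\lambda P,U^g\rangle\right\}.\tag{2}
$$
We use (2) as a benchmark for every design with the same $T$, $t$ and blocks.

A *procedure* is a pair $(\hat\tau,\hat V)$ of measurable functions of the assignment and the observed outcomes. We require only that $\hat V$ be bounded below by a polynomial in the outcomes. This includes all nonnegative estimators and all quadratic ones. The procedure is *conservative* if
$$
E\hat V\ge E(\hat\tau-\tau)^2\quad\text{for every population.}
$$
Its *inflation* is the smallest $\kappa\in[0,\infty]$ such that $E\hat V\le\kappa V^{wb}$ for every population.

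The between-block estimator of Koo and Pashley has bias $g^\top Bg/K$ when no pair shares exactly one block. For a contrast with full support, its inflation is infinite. To see this, take $Y_i(z)=\zeta_k/g_z$ in block $k$, with the $\zeta_k$ not all equal. Then $V^{wb}=0$ and $g^\top Bg>0$. In a factorial experiment, this is a population in which only the effect of interest varies between blocks.

## 3 Variance estimation in IBD

### 3.1 An intra-block estimator

For $z\in R_k$, define the residual $\hat e_k(z)=\hat Y_k(z)-\hat Y(z)$. When $l_{z,z'}\ge1$, put
$$
\hat M(z,z')=\frac{\sum_{k:\,z,z'\in R_k}\hat e_k(z)\hat e_k(z')}{l_{z,z'}\,(1-2/L+l_{z,z'}/L^2)},
$$
and put $\hat M(z,z')=0$ otherwise. For $0<\lambda<1$, define
$$
\hat V_\lambda=\frac{\lambda}{1-\lambda}\,\hat D,\qquad \hat D=\frac TK\langle I-\Lambda,\hat M^g\rangle .
$$
Uncovered pairs receive zero weight in $\hat D$. Apart from the small-sample factors $1-2/L+l_{z,z'}/L^2$, the statistic $\hat D$ is $t/L^2$ times the sum of squares of the $g_z\hat e_k(z)$ about their block means. Those factors can make $\hat D$ negative in small samples.

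### 3.2 Finite-sample properties

**Theorem 3.1.** *Let $\lambda=\max\{\lambda_2,(1-\lambda_T)/(t-1)\}$, and suppose $\lambda<1$. For every contrast and all block sizes, $(\hat\tau_{\rm HT},\hat V_\lambda)$ is conservative, with inflation at most*
$$
\frac{\lambda}{1-\lambda}\max\left\{\frac{1-\lambda_T}{\bar\lambda},\ \frac{t-2+\lambda_2}{1-\bar\lambda}\right\}.\tag{3}
$$
*With randomized labels, the same holds with $\lambda_2$ and $\lambda_T$ replaced throughout by $\bar\lambda$.*

All proofs are in the Supplementary Material. The condition $\lambda<1$ holds for every connected design, except when $t=2$ and the pairs in $\mathcal W$ form a bipartite graph.

**Corollary 3.1.** *Suppose the experiment is balanced on average, and let $g$ be any contrast.*

*(i) If every $n_k\ge2t$, let $s_k^2(z)$ be the sample variance for treatment $z$ in block $k$. Then*
$$
\hat V_{\bar\lambda}+\frac{t}{KL}\sum_zg_z^2\sum_{k:\,z\in R_k}\frac{s_k^2(z)}{n_k}
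$$
*is conservative for $\hat\tau_{\rm HT}$ and has mean exactly $V^{wb}$.*

*(ii) For all block sizes, $(\hat\tau_{\rm HT},\hat V_\lambda)$ with $\lambda=T/\{t(T-1)\}$ is conservative, with inflation at most*
$$
\kappa_1(T,t)=\frac{T^2(t-1)}{(T-t)(Tt-T-t)} .
$$

Part (i) shows that one common block per pair is enough in a BIBD. With randomized labels, no pair coverage is needed at all. Part (ii) removes replication within blocks, at a cost that tends to one as $t/T\to0$.

## 4 Lower bounds in IBD

### 4.1 One unit per treatment

Neither part of Corollary 3.1 can be improved.

**Theorem 4.1.** *Suppose the experiment is balanced on average and $g$ has full support. The least inflation of a conservative procedure is $1$ if every $n_k\ge2t$, and it is $\kappa_1(T,t)$ if every $n_k=t$. Among procedures with $\hat\tau=\hat\tau_{\rm HT}$, the second conclusion holds for every nonzero contrast.*

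The last statement includes pairwise differences. The proof uses two priors on populations that generate the same data. Under one, all variation is within blocks. Under the other, all variation is between blocks.

### 4.2 Few treatment subsets

We now fix the labels, $d\ge3$ and $t\ge2$, and let $T$ be large. Define
$$
q=(d-1)(t-1),\qquad \lambda_\pm=\frac{(\sqrt{d-1}\pm\sqrt{t-1})^2}{dt},
$$
so that $dt(1-\lambda_\pm)=(\sqrt q\mp1)^2$. The limiting constant is
$$
\kappa^*(d,t)=\frac{t\lambda_+(1-\lambda_-)}{1-\lambda_+}=\frac{(\sqrt{d-1}+\sqrt{t-1})^2}{d}\left(\frac{\sqrt q+1}{\sqrt q-1}\right)^2.\tag{4}
$$

**Theorem 4.2.** *Fix $d\ge3$ and $t\ge2$, and keep the labels fixed. The following hold for every $r$ and all block sizes.*

*(i) Let $m$ be a positive integer with $T\ge mtq^m$, and let $g$ have full support. For every design, every conservative procedure has inflation at least $(1-10t/m)\,\kappa^*(d,t)$.*

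*(ii) As $T\to\infty$ with $t$ dividing $dT$, there are designs for which (3) is at most $\kappa^*(d,t)+o(1)$ if $d\ge t$, and at most $\frac{d}{d-1}\kappa^*(d,t)+o(1)$ if $d<t$.*

*Hence, for $d\ge t$ and contrasts with full support, the least inflation over all designs and conservative procedures converges to $\kappa^*(d,t)$.*

The two factors on the right of (4) have different sources. The first is the limit of $\lambda_2/\bar\lambda$ for the best designs. By (1), it is the worst-case loss of precision of the HT estimator. The second arises because covariances between uncovered treatments cannot be learned, and it can be the larger factor. For $t=2$ and $d=10$ the factors are $1.6$ and $4$, so $\kappa^*=6.4$.

For intuition, represent the treatments as points whose squared distances are the between-block variances of $g_z\bar Y_k(z)-g_{z'}\bar Y_k(z')$. The data reveal a distance only when the two treatments share a block. The configuration can therefore be stretched out or folded up without changing the data. The stretched version makes every point estimator imprecise, while the folded version makes the benchmark small.

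The lower bound does not depend on $r$, so adding blocks on the same subsets does not help. For fixed $t$,
$$
\kappa^*(d,t)=1+\frac{2(t+1)}{\sqrt{d(t-1)}}+O(1/d).
$$
Since $|\mathcal W|=dT/t$, inflation $1+\varepsilon$ takes of order $T/\varepsilon^2$ subsets in this class of designs when $T$ is large. A BIBD takes of order $T^2$.

### 4.3 Comparison with the true variance

One may instead compare $E\hat V$ with the variance under the design actually used. Consider conservative procedures with $\hat\tau=\hat\tau_{\rm HT}$. Let $\kappa_{\rm var}$ be the infimum of the $\kappa$ for which one of them satisfies $E\hat V\le\kappa\operatorname{var}(\hat\tau_{\rm HT})$ whenever $U=0$.

Call a sequence of designs *locally tree-like* if, for each radius, all but finitely many of them have a treatment whose ball of that radius in the treatment–subset incidence graph is a tree.

**Theorem 4.3.** *Fix $d\ge3$ and $t\ge2$. Consider a locally tree-like sequence of designs, with fixed labels and contrasts of full support. If $d\le t$, then $\kappa_{\rm var}\to\infty$. If $d>t$, then*
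$$
\liminf\kappa_{\rm var}\ge\frac{\lambda_+(1-\lambda_-)}{\lambda_-(1-\lambda_+)},
$$
*and $\hat V_\lambda$ attains this limit along some locally tree-like sequence.*

The threshold $d>t$ says that the list has more subsets than there are treatments, which recalls Fisher's inequality. For $t=2$ and $d=10$, the limit is $16$.

## 5 Inference in IBD

The inflation bounds also govern confidence intervals in the asymptotic regime of Koo and Pashley.

**Assumption 1.** The list $\mathcal W$, the labels and $g$ are fixed. As $r\to\infty$:

1. $\bar Y$, $B$ and $U$ converge.
2. $K^{-1}\sum_kn_k^{-1}\sum_{i\text{ in block }k}\|Y_i\|^4$ is bounded.
3. $K\operatorname{var}(\hat\tau_{\rm HT})$ has a positive limit.

Fix $\alpha\in(0,1)$ and the block sizes for each $r$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. Say that intervals $C_K$ *achieve* $\kappa$ if, for every sequence of populations satisfying Assumption 1,
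$$
\liminf\operatorname{pr}(\tau\in C_K)\ge1-\alpha\quad\text{and}\quad\operatorname{pr}\left\{\operatorname{length}(C_K)\le2z_{\alpha/2}\sqrt{\kappa V^{wb}}\right\}\to1 .
$$

**Theorem 5.1.** *(i) With $\lambda<1$ as in Theorem 3.1, the intervals $\hat\tau_{\rm HT}\pm z_{\alpha/2}\max(\hat V_\lambda,0)^{1/2}$ achieve every $\kappa$ larger than (3).*

*(ii) Suppose $g$ has full support and some intervals achieve $\kappa$. If $\mathcal W$ is a BIBD and every $n_k=t$, then $\kappa\ge\kappa_1(T,t)$. If $d\ge3$ and $T\ge mtq^m$, then $\kappa\ge(1-10t/m)\kappa^*(d,t)$.*

Part (ii) places no restriction on how the intervals are built. It covers bootstrap intervals and intervals centered at adjusted estimators.

## 6 Lattice designs: Illustration and comparisons

The lower bound in Theorem 4.2 approaches its limit only logarithmically in $T$. For a classical family of small designs, the same method gives the exact answer.

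A *square lattice* has $T=t^2$ treatments. Its list consists of $d$ partitions of the treatments, and any two subsets from different partitions share exactly one treatment.

**Theorem 6.1.** *Consider a square lattice with $2\le d\le t-1$, fixed labels and a contrast of full support. For every $r$ and all block sizes, the least inflation of a conservative procedure is $(t+1)/(d-1)$. It is attained by $(\hat\tau_{\rm HT},\hat V_{1/d})$.*

Table 1 combines Theorems 4.1 and 6.1 for a $2^4$ factorial with four treatments per block.

**Table 1.** Least inflation for any factorial effect when $T=16$ and $t=4$.

| Design | Subsets | Fixed labels, $n_k\ge8$ | Fixed labels, $n_k=4$ | Randomized labels, $n_k\ge8$ | Randomized labels, $n_k=4$ |
|---|---|---|---|---|---|
| Lattice, $d=2$ | 8 | 5 | 5 | 1 | 16/11 |
| Lattice, $d=3$ | 12 | 5/2 | 5/2 | 1 | 16/11 |
| BIBD, $d=5$ | 20 | 1 | 16/11 | 1 | 16/11 |

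In this example, pair coverage matters more than replication within blocks. For the lattices with fixed labels, a second unit per treatment does not lower the inflation at all.

## 7 Discussion

Under our criterion, conditioning on the treatment labels costs nothing in a BIBD but can cost a large factor in a sparse design. The guarantee with randomized labels is weaker in kind, because it averages over labellings. We prove it for expectations and do not claim a normal approximation in that case.

Inflation is a worst-case criterion, and $\hat V_\lambda$ need not be best for a particular population. When effects barely vary between blocks, the between-block estimator of Koo and Pashley can be smaller. Under Assumption 1 one may use the smaller of the two, because $K$ times each converges to a constant that is at least the asymptotic variance.

Three questions remain open. For $d<t$, the bounds of Theorem 4.2 differ by a factor of $d/(d-1)$. For contrasts with zero coefficients, we have an exact result only for the HT estimator in experiments that are balanced on average. Finally, we do not treat unequal replication, such as designs with a control in every block.

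---

# Supplementary Material

Section A collects moment formulas and the general lower-bound argument. Section B proves the results of the main text, and Section C proves two lemmas.

## A Useful expressions

### A.1 Moments of the block means

Fix the labels. View the first stage as a uniform matching of blocks to $K$ slots, where slot $j$ carries a fixed subset $\omega_j$. Let $\hat Y_{(j)}(z)$ be the observed mean in slot $j$, for $z\in\omega_j$. Its expectation is $\bar Y(z)$.

The true block means in slots $j$ and $j'$ have cross-covariance matrix $(\mathbb I[j=j']-1/K)B$. Given the matching, blocks are independent, and
$$
\operatorname{cov}\{\hat Y_k(z),\hat Y_k(z')\mid R_k\}=(t\,\mathbb I[z=z']-1)S_k(z,z')/n_k .
$$
With $M=B+t\operatorname{diag}(U)-U$, the law of total covariance gives
$$
\operatorname{cov}\{\hat Y_{(j)}(z),\hat Y_{(j')}(z')\}=\mathbb I[j=j']M(z,z')-B(z,z')/K.\tag{S1}
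$$
Summing gives $\operatorname{var}(\hat\tau_{\rm HT})=(T/K)\{\langle\Lambda,M^g\rangle-\langle J,B^g\rangle\}$. This equals (1), because $\Lambda$ has diagonal $1/t$.

A residual is a combination of slot means whose coefficients sum to zero. It therefore has mean zero, and the last term of (S1) cancels from its covariances. For $z,z'\in\omega_j$, the product of the two residuals in slot $j$ has mean
$$
M(z,z')\sum_{j'}\Big(\mathbb I[j'=j]-\frac{\mathbb I[z\in\omega_{j'}]}L\Big)\Big(\mathbb I[j'=j]-\frac{\mathbb I[z'\in\omega_{j'}]}L\Big)=M(z,z')\Big(1-\frac2L+\frac{l_{z,z'}}{L^2}\Big).
$$
Thus $E\hat M(z,z')=M(z,z')$ whenever $l_{z,z'}\ge1$. Since $I-\Lambda$ has diagonal $(t-1)/t$,
$$
E\hat D=\frac TK\left\{\langle I-\Lambda,B^g\rangle+\langle(t-2)I+\Lambda,U^g\rangle\right\}.\tag{S2}
$$
The HT estimator is unbiased for every labelling. Hence, with randomized labels, (1) and (S2) hold with $\Lambda$ replaced by $J+\bar\lambda P$.

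### A.2 Indistinguishable priors

We specify populations through $\tilde Y_i(z)=g_zY_i(z)$, setting outcomes outside the support of $g$ to zero. Then $\tau$ is the sum of the coordinates of the overall mean of $\tilde Y$. The matrices $B$ and $U$ computed from $\tilde Y$ are $B^g$ and $U^g$.

Let $\mathsf P_0$ and $\mathsf P_1$ be centered Gaussian priors on populations, independent of the assignment. Write $E_0$ and $E_1$ for expectations over both prior and assignment. Call the priors *indistinguishable* if, for every possible assignment, they give the observed outcomes the same law. For a conservative procedure,
$$
E_0\hat V=E_1\hat V\ge E_1(\hat\tau-\tau)^2.\tag{S3}
$$
The polynomial lower bound on $\hat V$ justifies exchanging the order of integration.

Put $v_0=KE_0V^{wb}$. Let $v_1/K$ be a lower bound, valid for every assignment, on the $\mathsf P_1$-conditional variance of $\tau$ given the observed outcomes. By (S3), any finite inflation $\kappa$ satisfies
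$$
\kappa v_0\ge v_1.\tag{S4}
$$

Let $\mathcal N$ be the set of families $(\nu_\omega)_{\omega\in\mathcal W}$ of vectors in $\mathbb R^T$ such that $\nu_\omega$ is supported on $\omega$, $\mathbf 1^\top\nu_\omega=1$, and $\operatorname{avg}_\omega\nu_\omega=\mathbf 1/T$. It contains the uniform family $\nu_\omega=\mathbf 1_\omega/t$. For positive semidefinite $G$, define
$$
v(G)=\min_{\nu\in\mathcal N}\ T\operatorname{avg}_\omega\nu_\omega^\top G\nu_\omega-\langle J,G\rangle .
$$

**Lemma A.1.** *Fix the labels and let $g$ have full support. Let $G_0,G_1$ be positive semidefinite matrices such that $G_a(z,z)+G_a(z',z')-2G_a(z,z')$ is the same for $a=0,1$ whenever $l_{z,z'}\ge1$. For each $s>0$ there are indistinguishable priors with $U=0$, whose values $v_0,v_1$ do not depend on $r$ or the block sizes. As $s\to\infty$,*
$$
P(E_aB^g)P\to PG_aP,\qquad v_0\to T\bar\lambda\langle P,G_0\rangle,\qquad v_1\to T\,v(G_1).
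$$

Combining the lemma with (S4), any finite inflation $\kappa$ of a conservative procedure satisfies
$$
\kappa\,\bar\lambda\langle P,G_0\rangle\ge v(G_1).\tag{S5}
$$

## B Proofs

### B.1 Proof of Theorem 3.1

Put $\theta=\lambda/(1-\lambda)$. The matrices paired with $B^g$ and $U^g$ in (1), (2) and (S2) share the eigenvectors of $\Lambda$. Omitting the factor $T/K$, their eigenvalues are as follows, for $i\ge2$.

| | $B^g$, eigenvector $\mathbf 1$ | $B^g$, eigenvector $i$ | $U^g$, eigenvector $\mathbf 1$ | $U^g$, eigenvector $i$ |
|---|---|---|---|---|
| $\operatorname{var}(\hat\tau_{\rm HT})$ | $0$ | $\lambda_i$ | $0$ | $1-\lambda_i$ |
| $E\hat V_\lambda$ | $0$ | $\theta(1-\lambda_i)$ | $\theta(t-1)$ | $\theta(t-2+\lambda_i)$ |
| $V^{wb}$ | $0$ | $\bar\lambda$ | $1$ | $1-\bar\lambda$ |

Because $B^g$ and $U^g$ are positive semidefinite, it suffices to compare rows entry by entry.

The inequality $\theta(1-\lambda_i)\ge\lambda_i$ is equivalent to $\lambda\ge\lambda_i$. The inequality $\theta(t-2+\lambda_i)\ge1-\lambda_i$ is equivalent to $\lambda(t-1)\ge1-\lambda_i$. Both hold by the choice of $\lambda$, so the procedure is conservative.

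The ratios of the second row to the third are bounded by (3). For the entry $\theta(t-1)$, this uses $(1-\lambda_T)/\bar\lambda\ge(1-\bar\lambda)/\bar\lambda>t-1$. With randomized labels, repeat the argument with $J+\bar\lambda P$ in place of $\Lambda$. ∎

### B.2 Proof of Corollary 3.1

Use the table with every $\lambda_i=\bar\lambda$.

For (i), take $\theta=\bar\lambda/(1-\bar\lambda)=(T-t)/\{T(t-1)\}$. The added term has mean $(t/K)\operatorname{tr}U^g$, so it adds $t/T$ to the last two entries of the second row. These become $1$ and $1-\theta(1-\bar\lambda)=1-\bar\lambda$. The second row then equals the third, which dominates the first.

For (ii), Theorem 3.1 gives $\lambda=(1-\bar\lambda)/(t-1)=T/\{t(T-1)\}<1$, so $\theta=T/(Tt-T-t)$. The first term attains the maximum in (3), because
$$
(1-\bar\lambda)^2-\bar\lambda(t-2+\bar\lambda)=1-t\bar\lambda>0 .
$$
The bound is therefore $\theta(1-\bar\lambda)/\bar\lambda=\kappa_1(T,t)$. ∎

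### B.3 Proof of Theorem 4.1

Corollary 3.1 gives the upper bounds.

*The lower bound $1$.* Apply Lemma A.1 with $G_0=G_1=I$. The priors in its proof then coincide and do not depend on the labels, so the argument also covers randomized labels. Since $\|\nu_\omega\|^2\ge1/t$, we have $v(I)\ge T/t-1=\bar\lambda\langle P,I\rangle$. Now (S5) gives $\kappa\ge1$.

*The priors for $n_k=t$.* Let $\mathcal A$ be the support of $g$, of size $p\ge2$. Let $I_{\mathcal A}$ and $P_{\mathcal A}$ be the identity and centering matrices on $\mathcal A$, padded with zeros. Put
$$
X=t(1-1/p)I_{\mathcal A}-P_{\mathcal A},
$$
which is positive semidefinite. Draw independently $\mu\sim N(0,s^2I_{\mathcal A}/K)$, $\xi_k\sim N(0,X)$ and $\zeta_i\sim N(0,P_{\mathcal A})$. Let $\bar\zeta_k$ be the mean of the $\zeta_i$ in block $k$. For unit $i$ in block $k$, set
$$
\mathsf P_0:\ \tilde Y_i=\mu+\xi_k,\qquad\qquad\mathsf P_1:\ \tilde Y_i=\mu+\sqrt t\,(\zeta_i-\bar\zeta_k).
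$$

Different units in a block receive different treatments. Given $\mu$, under either prior, observed outcomes on $\mathcal A$ have variance $(t-1)(1-1/p)$ and within-block covariance $1/p$. Different blocks are independent given $\mu$. The priors are therefore indistinguishable.

Under $\mathsf P_0$ we have $U=0$ and $E_0B^g=X$, so
$$
v_0=T\bar\lambda\langle P,X\rangle=T\bar\lambda(p-1)(t-1-t/T).
$$
Under $\mathsf P_1$ we have $B=0$ and $E_1U^g=P_{\mathcal A}$, so (1) gives
$$
KE_1(\hat\tau_{\rm HT}-\tau)^2=T(1-\bar\lambda)(p-1).
$$
The second quantity divided by the first is $\kappa_1(T,t)$. By (S3), this proves the claim for the HT estimator.

*Arbitrary point estimators.* Let $p=T$. Under $\mathsf P_1$, $\tau=\mathbf 1^\top\mu$. The posterior precision of $\mu$ is $Ks^{-2}I+\sum_kX_{R_k}^{-1}$, where each inverse principal submatrix is padded with zeros. Every $X_{R_k}$ is positive definite with row sums $t-1$. Hence $\mathbf 1$ is an eigenvector of the precision, with eigenvalue $Ks^{-2}+L/(t-1)$. We may take
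$$
v_1=\frac{T}{s^{-2}+t/\{T(t-1)\}}\ \longrightarrow\ T(1-\bar\lambda)(T-1)\qquad(s\to\infty).
$$
Now (S4) gives $\kappa\ge\kappa_1(T,t)$. ∎

### B.4 Proof of Theorem 4.2

**Part (i).** We may assume $m>10t$, as the bound is otherwise trivial.

*Layers.* Join two treatments if they lie in a common member of $\mathcal W$. Fix $\omega_0\in\mathcal W$, and let $\rho(z)$ be the smaller of $m$ and the graph distance from $z$ to $\omega_0$. Put $\Gamma_j=\{z:\rho(z)=j\}$. Each member of $\mathcal W$ either lies in one layer or meets exactly two layers $\Gamma_j,\Gamma_{j+1}$. In the second case we say that it *crosses at $j$*.

For $j<m$, a treatment in $\Gamma_j$ lies in at most $d-1$ members crossing at $j$. Indeed, it lies in $\omega_0$ if $j=0$, and in a member crossing at $j-1$ otherwise. Consequently $|\Gamma_{j+1}|\le q|\Gamma_j|$ for $j+1<m$.

*The stretched and folded configurations.* Put $\beta=q^{-1/2}$ and $c=(1+\beta)/(1-\beta)$. Define
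$$
x_z=\beta^{\rho(z)},\qquad y_z=(-\beta)^{\rho(z)},\qquad G_1=c^2xx^\top,\qquad G_0=yy^\top .
$$
For $z\in\Gamma_j$ and $z'\in\Gamma_{j+1}$,
$$
c|x_z-x_{z'}|=\beta^j(1+\beta)=|y_z-y_{z'}| .
$$
Both differences vanish within a layer, so Lemma A.1 applies. Put $u_j=|\Gamma_j|\beta^{2j}$ and $H=\sum_{j<m}u_j$.

**Lemma B.1.** $v(xx^\top)\ge x^\top Px-(1-\lambda_+)H$.

*Truncation.* For $0\le j<m$, the sequence $u_j$ is nonincreasing and $\beta^{m-j}$ is increasing. Chebyshev's sum inequality and $q\ge2$ give
$$
\sum_{j<m}u_j\beta^{m-j}\le\frac Hm\cdot\frac{\beta}{1-\beta}\le\frac{5H}{2m}.
$$
It follows that
$$
y^\top Py\le\|y-(-\beta)^m\mathbf 1\|^2\le\sum_{j<m}u_j(1+\beta^{m-j})^2\le(1+8/m)H .
$$
Similarly, $\tilde x=x-\beta^m\mathbf 1$ satisfies $\|\tilde x\|^2\ge(1-5/m)H$. Its support has at most $tq^m\le T/m$ elements. By the Cauchy–Schwarz inequality,
$$
x^\top Px=\tilde x^\top P\tilde x\ge(1-1/m)\|\tilde x\|^2\ge(1-6/m)H .
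$$

Now combine (S5), Lemma B.1, $\bar\lambda<1/t$ and $t\lambda_+\ge1$:
$$
\kappa\ge tc^2\,\frac{\lambda_+-6/m}{1+8/m}\ge t\lambda_+c^2\Big(1-\frac{6t+8}{m}\Big)\ge\Big(1-\frac{10t}m\Big)\kappa^*(d,t).
$$

**Part (ii).** We use two published results. Each holds with probability tending to one as the graph grows with its degrees fixed.

- Friedman (2008): in a uniform random $d$-regular graph with $d\ge3$, all adjacency eigenvalues other than the largest have absolute value at most $2\sqrt{d-1}+o(1)$.
- Brito et al. (2022; Theorem 4 of the arXiv version): consider the biadjacency matrix of a uniform random simple bipartite graph with degrees $d_1\ge d_2$. Its second singular value is at most $\sqrt{d_1-1}+\sqrt{d_2-1}+o(1)$. Its least positive singular value is at least $\sqrt{d_1-1}-\sqrt{d_2-1}-o(1)$. If $d_1\ne d_2$, it has full rank.

For $t=2$, let $\mathcal W$ be the edges of the first graph. For $t\ge3$, use the second graph, with degrees $d$ and $t$, as the incidence graph. In both cases $\Lambda=NN^\top/(dt)$, where $N$ is the treatment–subset incidence matrix. Thus $\lambda_2\le\lambda_++o(1)$, and $\lambda_T\ge\lambda_--o(1)$ when $d\ge t$.

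The bound (3) is continuous, nondecreasing in $\lambda_2$ and nonincreasing in $\lambda_T$. Also $\bar\lambda\to1/t$. It remains to evaluate (3) at the limiting values.

Suppose $d\ge t$. From $dt\lambda_\pm=d+t-2\pm2\sqrt q$ and $2\sqrt q\ge2(t-1)\ge t$,
$$
\begin{aligned}
dt\{(t-1)\lambda_++\lambda_--1\}&=(t-2)(2\sqrt q+t)\ge0,\\
dt\{1-\lambda_+-(t-1)\lambda_-\}&=(t-2)(2\sqrt q-t)\ge0 .
\end{aligned}
$$
The first line shows that the limiting $\lambda$ is $\lambda_+<1$. The second shows that the first term attains the maximum in (3). The limit is $t\lambda_+(1-\lambda_-)/(1-\lambda_+)=\kappa^*$.

Suppose $d<t$, and use only $\lambda_T\ge0$. Here $dt\lambda_+\ge4(d-1)\ge2d$, so $\lambda_+\ge1/(t-1)$ and again the limiting $\lambda$ is $\lambda_+$. The limit is $t\lambda_+/(1-\lambda_+)=\kappa^*/(1-\lambda_-)$. Finally, $\lambda_-\le(t-1)/(dt)<1/d$. ∎

### B.5 Proof of Theorem 4.3

Fix $0<\beta<\min\{q^{-1/2},1/(t-1)\}$ and $m$. Choose a treatment whose ball of radius $2m$ in the incidence graph is a tree. Define $\rho,c,x,y,G_0,G_1$ as in Section B.4, using this $\beta$ and distances from this treatment. Lemma A.1, (S3) and (1) give
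$$
\kappa_{\rm var}\ge\frac{c^2\,x^\top(\Lambda-J)x}{y^\top(\Lambda-J)y}.
$$

Subtracting $\beta^m\mathbf 1$ from $x$ leaves the numerator unchanged. The resulting vector has bounded support, so its $J$ term vanishes as $T\to\infty$. For $j<m$, exactly $dq^j$ members cross at $j$, and each has one treatment in $\Gamma_j$. Hence
$$
x^\top(\Lambda-J)x\to\frac1t\sum_{j<m}q^j\left[\beta^j\{1+(t-1)\beta\}-t\beta^m\right]^2 .
$$
Since $q\beta^2<1$, the right side tends to $\{1+(t-1)\beta\}^2/\{t(1-q\beta^2)\}$ as $m\to\infty$. The same calculation holds for $y$ with $-\beta$ in place of $\beta$. Therefore
$$
\liminf\kappa_{\rm var}\ge\left\{\frac{1+\beta}{1-\beta}\cdot\frac{1+(t-1)\beta}{1-(t-1)\beta}\right\}^2 .
$$
If $d\le t$, let $\beta\uparrow1/(t-1)$, and the bound diverges. If $d>t$, let $\beta\uparrow q^{-1/2}$ to obtain the stated constant.

For attainment, the table in Section B.1 shows that when $U=0$,
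$$
E\hat V_\lambda\le\frac{\lambda(1-\lambda_T)}{(1-\lambda)\lambda_T}\operatorname{var}(\hat\tau_{\rm HT}).
$$
For the random designs of Section B.4, this factor is at most the stated constant plus $o(1)$. In those graphs, a ball of fixed radius about a given vertex is a tree with probability tending to one. A locally tree-like sequence with the required spectrum can therefore be chosen. ∎

### B.6 Proof of Theorem 5.1

**Part (i).** The fourth-moment bound gives $\max_k\|\bar Y_k\|^2=O(K^{1/2})$. With the other conditions, it implies Assumption 1 of Koo and Pashley (2024) for equal weights. Their Theorem 4.1 then states that $\sqrt K(\hat\tau_{\rm HT}-\tau)$ is asymptotically normal, with mean zero and variance $\lim K\operatorname{var}(\hat\tau_{\rm HT})$.

Fix $z,z'$, possibly equal, that lie in a common member of $\mathcal W$. The blocks containing both form a simple random sample whose size is proportional to $K$. Across the corresponding slots, the products $\hat Y_{(j)}(z)\hat Y_{(j)}(z')$ are identically distributed with nonpositive covariances. Their second moments are bounded, by Jensen's inequality and the fourth-moment condition. Their average thus has variance $O(1/K)$, and so do the averages of the $\hat Y_{(j)}(z)$.

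By (S1), $\hat M(z,z')-M(z,z')\to0$ in probability. Hence $K(\hat V_\lambda-E\hat V_\lambda)\to0$ in probability. Theorem 3.1 and Slutsky's theorem give both required properties.

**Part (ii).** Take the priors of Section B.3 or B.4 with $s$ fixed. Their values $v_0,v_1$ do not depend on $r$. Under both priors, add an independent $N(0,\varepsilon I)$ effect for each block to its units' vectors $\tilde Y_i$. The priors remain indistinguishable, and $v_0$ becomes $v_0'=v_0+O(\varepsilon)$. The bound $v_1$ remains valid, since revealing the added effects can only lower the conditional variance.

Under either prior, the quantities in Assumption 1 converge in probability to constants, and $\varepsilon>0$ makes the limiting variance positive. So there are sets of populations, with prior probability tending to one, from which every selected sequence satisfies Assumption 1. The two properties of $C_K$ hold uniformly on these sets, since otherwise a violating sequence could be selected.

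Consequently, coverage under $\mathsf P_1$ is at least $1-\alpha-o(1)$. Under $\mathsf P_0$, with probability tending to one, the length is at most $2z_{\alpha/2}\{(\kappa v_0'+o(1))/K\}^{1/2}$. By indistinguishability, the same length bound holds under $\mathsf P_1$.

Under $\mathsf P_1$, $\tau$ is normal given the data, with variance at least $v_1/K$. Coverage is therefore at most
$$
2\Phi\left(z_{\alpha/2}\sqrt{\kappa v_0'/v_1}\right)-1+o(1).
$$
Thus $\kappa v_0'\ge v_1$. Letting $\varepsilon\to0$ gives (S4), and the bounds follow as in Sections B.3 and B.4. ∎

### B.7 Proof of Theorem 6.1

Let $\Pi_i$ be the projection that averages within the subsets of the $i$th partition. Then $\Lambda=d^{-1}\sum_i\Pi_i$, and $\Pi_i\Pi_j=J$ for $i\ne j$. So $F=d(\Lambda-J)$ is an orthogonal projection of rank $d(t-1)<T-1$. Hence $\lambda_2=1/d$, $\lambda_T=0$ and $\bar\lambda=1/(t+1)$. Theorem 3.1 applies with $\lambda=1/d$, and (3) equals $(t+1)/(d-1)$.

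For the lower bound, let $G_1$ be a positive multiple of $F$, and $G_0$ a positive multiple of $P-F$. Scale them so that $\langle I-\Lambda,G_a\rangle=1$. Each has a constant diagonal and a constant entry on covered pairs. Moreover,
$$
\langle I-\Lambda,G_a\rangle=\frac12\sum_{z,z'}\Lambda(z,z')\{G_a(z,z)+G_a(z',z')-2G_a(z,z')\},
$$
so the scaling ensures that the hypothesis of Lemma A.1 holds.

On each $\omega$, the matrix $G_1$ is a constant matrix plus a nonnegative multiple of the identity. The uniform family therefore attains $v(G_1)$, and
$$
v(G_1)=\langle\Lambda-J,G_1\rangle=\frac1{d-1}.
$$
Also $\langle P,G_0\rangle=1$. Now (S5) gives $\kappa\ge(t+1)/(d-1)$. ∎

## C Proof of Lemmas

### C.1 Proof of Lemma A.1

Let $h$ be the vector of diagonal entries of $G_1-G_0$. Define the positive semidefinite matrices
$$
X_0=G_0+\Big(s\mathbf 1+\frac h{2s}\Big)\Big(s\mathbf 1+\frac h{2s}\Big)^\top,\qquad X_1=G_1+s^2\mathbf 1\mathbf 1^\top+\frac{hh^\top}{4s^2}.
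$$
Then $X_1-X_0=G_1-G_0-(h\mathbf 1^\top+\mathbf 1h^\top)/2$. By hypothesis, this vanishes on the diagonal and on every covered pair.

Under $\mathsf P_a$, set $\tilde Y_i=\mu+\xi_k$ for all units in block $k$, with independent $\mu\sim N(0,s^2I/K)$ and $\xi_k\sim N(0,X_a)$. These priors are indistinguishable and have $U=0$. Also $E_aB^g=X_a$, and
$$
PX_aP=PG_aP+Phh^\top P/(4s^2).
$$
This gives the first two limits.

Under $\mathsf P_1$, the conditional variance of $\tau$ is the least mean squared error of a linear predictor. Write the predictor as $(T/K)\sum_k\nu_k^\top(\mu+\xi_k)$, with $\nu_k$ supported on $R_k$. Its mean squared error is
$$
\frac{T^2}K\left\{\operatorname{avg}_k(\nu_k-\mathbf 1/T)^\top X_1(\nu_k-\mathbf 1/T)+s^2\|\operatorname{avg}_k\nu_k-\mathbf 1/T\|^2\right\}.
$$
By convexity, we may use one vector $\nu_\omega$ for all $r$ blocks given the same member of $\mathcal W$. Dropping the $hh^\top$ term shows that we can take $v_1=T^2\min_\nu\{Q(\nu)+s^2\Delta(\nu)\}$, where
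$$
\begin{aligned}
Q(\nu)&=\operatorname{avg}_\omega(\nu_\omega-\mathbf 1/T)^\top G_1(\nu_\omega-\mathbf 1/T),\\
\Delta(\nu)&=\operatorname{avg}_\omega(\mathbf 1^\top\nu_\omega-1)^2+\|\operatorname{avg}_\omega\nu_\omega-\mathbf 1/T\|^2 .
\end{aligned}
$$

The function $\Delta$ is the squared norm of an affine map that vanishes exactly on $\mathcal N$. The penalized minimum is at most $\min_{\mathcal N}Q$, so a minimizer has $\Delta=O(s^{-2})$ and lies within $O(1/s)$ of $\mathcal N$. Since $\sqrt Q$ is Lipschitz, the penalized minimum converges to $\min_{\mathcal N}Q$. Expanding $Q$ on $\mathcal N$ shows that this limit is $v(G_1)/T$. ∎

### C.2 Proof of Lemma B.1

Put $\delta_j=\beta^j-\beta^{j+1}$ and $\psi_j=\{\beta^j+(t-1)\beta^{j+1}\}/t$. Set $\phi_\omega=\psi_j$ if $\omega$ crosses at $j$, and $\phi_\omega=\beta^j$ if $\omega\subseteq\Gamma_j$. Define
$$
f_z=\sum_{j=\rho(z)}^{m-1}\psi_j\delta_j .
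$$
On each $\omega$, the quantity $\phi_\omega x_z-f_z$ takes a single value $c_\omega$. Hence, for every $\nu\in\mathcal N$,
$$
\sum_\omega\phi_\omega\nu_\omega^\top x=\sum_\omega c_\omega+\frac{|\mathcal W|}{T}\mathbf 1^\top f .
$$
The right side does not depend on $\nu$, so the left side may be evaluated at the uniform family. This gives
$$
\sum_\omega(\nu_\omega^\top x)^2\ge\sum_\omega(2\phi_\omega\nu_\omega^\top x-\phi_\omega^2)=\frac dt\|x\|^2-\frac1t\sum_\omega\sum_{z\in\omega}(x_z-\phi_\omega)^2.\tag{S6}
$$

Only crossing members contribute to the last sum. If $\omega$ crosses at $j$ and has $a\ge1$ treatments in $\Gamma_j$, it contributes
$$
\delta_j^2\,\frac{a(t-1)^2+t-a}{t^2}\le a\,\delta_j^2\,\frac{t-1}t .
$$
The counts $a$, summed over members crossing at $j$, total at most $(d-1)|\Gamma_j|$. The double sum in (S6) is therefore at most $q(1-\beta)^2H/t$.

Multiply (S6) by $T/|\mathcal W|=t/d$ and subtract $x^\top Jx$. Since $q(1-\beta)^2=(\sqrt q-1)^2=dt(1-\lambda_+)$,
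$$
v(xx^\top)\ge x^\top Px-\frac{q(1-\beta)^2}{dt}H=x^\top Px-(1-\lambda_+)H .\qquad∎
$$
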